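# Operator-Theoretic Methods and Sample Complexity for Agnostic Reinforcement Learning in General MDPs with Bounded Transition Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agnostic reinforcement learning asks for a policy that competes with the best member of a class $\Pi$, with no model of the dynamics or the value functions. The problem is studied here for time-homogeneous Markov decision processes (MDPs) whose transition densities, relative to an unknown probability measure, are at most an integer $C$. Such MDPs may have infinite rank and need not mix. For fixed $C$, accuracy and number of actions, $H^{2C+o(1)}\log|\Pi|$ episodes of length $H$ are shown to suffice, and order $H^{2C-3}\log|\Pi|$ are shown to be necessary. The upper bound treats the kernel and the policies as linear operators. Compactness of the kernel gives a short approximate recurrence for the expected costs, and a perturbation expansion allows this recurrence to be checked for all policies from rollouts of only a few. The lower bound answers a question of Dann, Mansour, Mohri, Sekhari and Sridharan.

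## 1 Introduction

In supervised learning, order $\log|\Pi|$ samples suffice to compete with the best member of any finite class $\Pi$. In reinforcement learning with $K$ actions and horizon $H$, the corresponding bound is $K^H\log|\Pi|$ [2], and the exponential factor cannot be removed in general [3]. We ask which properties of the dynamics remove it for every policy class.

One such property is known. Dann et al. [4] consider time-homogeneous MDPs in which each policy has a transition matrix of rank at most $d$. With values normalized to $[0,1]$, their algorithm uses order $H^{4d-2}$ episodes. Their lower bound has horizon exponent about $d/2$, on instances of rank $\Theta(d)$. They leave open a lower bound of the form $H^d\log|\Pi|$.

Coverage conditions are the usual substitute for finite rank, but in the agnostic setting the results have been mostly negative. Bounded coverability does not suffice online [5], or even with a generative model [6]. The positive result in [6] needs finitely many latent states, a simulator and an exploratory reset distribution. Resets without a simulator are studied in [6, 7]. The hard instances of [5, 6] have dynamics that change with the stage, which leaves the time-homogeneous case open.

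We settle that case under *pushforward coverability* [8, 9], which is a bound on the transition density. This condition alone gives a sample complexity polynomial in the horizon, from ordinary episodes. We determine the degree of the polynomial to within three.

### 1.1 Motivating Applications

**Systems with Process Noise.** A system with contacts or switching can have discontinuous dynamics, for which no value function class is known. Noise in the state update bounds the transition density whatever these dynamics are. The same condition defines smoothed online learning [10].

**Rich Observations.** If observations are emitted by $d$ latent states, the density bound holds with $C=d$. The learner needs no class of candidate decoders.

### 1.2 Contributions

We start from the viewpoint of Gupta and Mahajan [1]. They split the transition operator of a policy into the kernel, which maps value functions to Q functions, and the policy, which maps back. Every policy then inherits compactness from the kernel, and two policies can be compared by an operator perturbation identity. They use these facts for existence theorems and policy gradient methods. We use them to bound sample complexity.

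The main result is Theorem 6.2. For fixed $C$ and $K$, it finds an $\varepsilon$-optimal policy from $(H^C/\varepsilon)^{2+o(1)}\log|\Pi|$ episodes. To our knowledge, no bound polynomial in $H$ was known under this assumption. An MDP whose kernel has rank $d$ satisfies $C\le d$, so there the exponent $4d-2$ of [4] drops to $2d+o(1)$. (The result of [4] has better dependence on $K$, has no $o(1)$ term, and allows the factorization to depend on the policy.)

Theorem 7.1 gives a lower bound of order $H^{2C-3}\varepsilon^{-2}\log|\Pi|$ on MDPs of rank $C$, which answers the question in [4]. It also shows that the exponent of $K$ in our upper bound has the right order.

Extrapolating expected costs by a recurrence is the idea of [4]. Optimistic elimination follows [11], and the use of earlier policies as tests has precedents in [6, 12]. The new difficulty is that the tests span an infinite-dimensional space. We need accuracy $\zeta\approx H^{-C}$, and the kernel can have order $\zeta^{-2}$ singular values above $\zeta$. The usual dimension count would allow $\zeta^{-2}$ rounds and double the exponent. Theorem 5.2 uses the perturbation identity to reduce the number of rounds to $\zeta^{-o(1)}$.

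### 1.3 Notation

For a function $v$ and a signed measure $\nu$, put $\langle v,\nu\rangle=\int v\,d\nu$. An unmarked norm is a Hilbert space norm or an operator norm. For a power series $f=\sum_t f_tz^t$, put $\|f\|_H=\sum_{t<H}|f_t|$. This seminorm is submultiplicative. Constants in $O(\cdot)$ are universal.

### 1.4 Organization

Section 2 gives the operator background, and Section 3 states the problem. Section 4 constructs the recurrence, and Section 5 shows how to test it. Sections 6 and 7 contain the algorithm and the lower bound. Longer proofs are in the appendices.

## 2 Technical background

### 2.1 Primer on Hilbert–Schmidt Operators

Let $T$ be an operator on a Hilbert space, with singular values $\sigma_j(T)$ and $\|T\|_{\rm HS}^2=\sum_j\sigma_j(T)^2\le C$. For an integral operator, $\|\cdot\|_{\rm HS}$ is the $L^2$ norm of its kernel.

**Powers.** Horn's inequality [15, Section II.4] gives, for every integer $m\ge1$,
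$$\sum_j\sigma_j(T^m)^{2/m}\le C. \tag{2.1}$$

**Regularized Determinant.** Let $\lambda_i$ be the nonzero eigenvalues of $T$, with algebraic multiplicity. Then $\sum_i|\lambda_i|^2\le C$, and $\mathcal D(z)=\prod_i(1-\lambda_iz)e^{\lambda_iz}$ is entire. By Carleman's theorem [14, Section XI.6], $\mathcal D(z)(\mathrm{id}-zT)^{-1}$ extends to an entire function, and
$$|\mathcal D(z)|\le e^{C|z|^2/2},\qquad \|\mathcal D(z)(\mathrm{id}-zT)^{-1}\|\le e^{(1+C|z|^2)/2}. \tag{2.2}$$

**Perturbation of Powers.** If $A=E+F$, telescoping gives
$$A^m=E^m+\sum_{j=0}^{m-1}E^jFA^{m-1-j}. \tag{2.3}$$
This is the coefficient of $z^m$ in the resolvent identity used in [1], applied to $\mathrm{id}-zA$ and $\mathrm{id}-zE$.

### 2.2 Approximation by Earlier Terms of a Sequence

The next lemma is a variant of the information gain argument [13]. It bounds the approximation error both before and after an operator is applied.

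**Lemma 2.1.** *Let $G$ be a Hilbert–Schmidt operator between real Hilbert spaces, let $\theta>0$, and let $y_1,\dots,y_n$ lie in the unit ball of its domain. There is a set $I$ of exceptional indices with*
$$|I|\le\sum_j\log_2\big(1+\sigma_j(G)^2/\theta^2\big)$$
*and the following property. For every $l\notin I$, there is $\alpha$ supported on $\{i\in I:i<l\}$ such that $u=y_l-\sum_i\alpha_iy_i$ satisfies*
$$\|\alpha\|_2^2+\|u\|^2+\theta^{-2}\|Gu\|^2\le3. \tag{2.4}$$

*Proof.* Scan the indices in order, and put $l$ in $I$ when the minimum of the left side of (2.4) exceeds $3$. Let $\mathbf e_l$ be the standard basis of $\mathbb R^n$. The squared distance from $(\mathbf e_l,y_l,Gy_l/\theta)$ to the span of the earlier exceptional triples is one plus this minimum. So the Gram determinant of the exceptional triples is at least $4^{|I|}$.

Let $Y$ have columns $y_i$, $i\in I$, and put $S=\mathrm{id}+Y^*Y$ and $B=GYS^{-1/2}$. The Gram determinant equals $\det S\cdot\det(\mathrm{id}+\theta^{-2}B^*B)$. Hadamard's inequality gives $\det S\le2^{|I|}$. Since $\|YS^{-1/2}\|\le1$, we have $\sigma_j(B)\le\sigma_j(G)$. The bound on $|I|$ follows. ∎

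## 3 Problem Formulation

We consider an MDP $(\mathcal S,\mathcal A,P,c,\rho,H)$ with the following components.

- The state space $\mathcal S$ is Polish, and $\mathcal A$ has $K\ge2$ elements.
- The transition kernel $P$ is the same at all times.
- The observed cost lies in $[0,1]$ and has conditional mean $c(s,a)$.
- An episode starts at $s_0\sim\rho$ and runs for times $0,\dots,H-1$.

The performance of a policy is $J_\pi=\frac1H\sum_{t<H}r_t^\pi$, where $r^\pi_t=\mathbb E^\pi c(s_t,a_t)$. The learner is given a finite class $\Pi$ of stationary policies, possibly randomized. It may act arbitrarily during its episodes. It must return $\hat\pi$ with $J_{\hat\pi}\le\min_{\pi\in\Pi}J_\pi+\varepsilon$.

**Assumption 1 (Pushforward coverability).** *There are an integer $C\ge2$ and a probability measure $\mu$ such that $P(ds'|s,a)=p(s'|s,a)\mu(ds')$ with $p\le C$.*

The learner knows $C$, but not $\mu$, $P$, $c$ or $\rho$.

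**Example 1 (Noisy nonlinear system).** Let $\mathcal S=[0,1]$ and $s_{t+1}=\frac34f(s_t,a_t)+\frac14u_t$. Here $f$ is any measurable map into $[0,1]$, and the $u_t$ are independent and uniform on $[0,1]$. Assumption 1 holds with $C=4$. The kernel has infinite rank if $f(s,a)=s$. It has two disjoint closed sets of states if $f$ rounds $s$ to the nearest integer.

**Remark.** Suppose that the measures $P(\cdot|s,a)$ span a space of dimension $d$. Their closure has a barycentric spanner $\nu_1,\dots,\nu_d$ [16], so each measure is a combination of these with coefficients in $[-1,1]$. Assumption 1 then holds with $C=d$ and $\mu=\frac1d\sum_i\nu_i$.

### 3.1 Operators

Let $\mathcal V=L^2(\mu)$ and $\mathcal Q=L^2(\mu\times\mathrm{Unif}(\mathcal A))$. Following [1], define $P:\mathcal V\to\mathcal Q$ and $\pi:\mathcal Q\to\mathcal V$ by
$$[Pv](s,a)=\int v(s')P(ds'|s,a),\qquad[\pi f](s)=\sum_a\pi(a|s)f(s,a).$$
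Put $P_\pi=\pi P$ and $c_\pi=\pi c$. Then $r_t^\pi=\langle P_\pi^tc_\pi,\rho\rangle$.

**Lemma 3.1.** *For every stationary policy, $\|\pi\|\le\sqrt K$, $\|P_\pi\|^2_{\rm HS}\le C$ and $\sup_s|P_\pi v(s)|\le\sqrt C\|v\|$. All eigenvalues of $P_\pi$ have modulus at most one.*

*Proof.* The first bound follows from $[\pi f](s)^2\le\sum_af(s,a)^2$. Each row of $P_\pi$ is a probability density bounded by $C$, so its squared $L^2(\mu)$ norm is at most $C$. This gives the next two bounds. An eigenfunction with a nonzero eigenvalue is therefore bounded, and $P_\pi$ does not increase the supremum norm. ∎

**Key questions.** Importance sampling estimates $r_t^\pi$ for all policies at once, but only for small $t$. This raises two questions.

1. Does a short recurrence determine the later costs from the early ones?
2. Can a candidate recurrence be checked without running its policy for a whole episode?

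## 4 Existence of an Approximate Recurrence

Put
$$\Gamma=2e^{2C},\qquad\Phi=e^C(1+H/C)^C.$$
Fix a degree $q$, and let $\rho_t^\pi$ be the law of $s_t$ under $\pi$.

**Definition 4.1 (Admissible recurrences).** The set $\mathcal G$ consists of the real polynomials $g(z)=\sum_{h=0}^qg_hz^h$ with $g_0=1$, $\sum_h|g_h|\le\Gamma$ and $\|1/g\|_H\le2\Phi$. The *residual measure* of $(\pi,g)$ is $\nu_{\pi,g}=\sum_{h=0}^qg_h\rho^\pi_{q+1-h}$.

Every time index in this sum is at least one. Hence Lemma 3.1 gives
$$|\langle v,\nu_{\pi,g}\rangle|\le\Gamma\sqrt C\,\|v\|. \tag{4.1}$$
For $t>q$, the error of the recurrence is
$$e_t(\pi,g):=\sum_{h=0}^qg_hr^\pi_{t-h}=\langle P_\pi^{t-q-1}c_\pi,\nu_{\pi,g}\rangle. \tag{4.2}$$

In [4], an exact recurrence comes from the Cayley–Hamilton theorem. In infinite rank, we truncate the regularized determinant.

**Theorem 4.2.** *Suppose that $q\ge4eC$ and $\xi:=(eC/q)^{q/2}\le1/(2\Phi)$. For every stationary $\pi$, there is $g_\pi\in\mathcal G$ such that*
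$$|\langle v,\nu_{\pi,g_\pi}\rangle|\le\sqrt{eC}\,\xi\,\|v\|_\infty\quad\text{for all bounded measurable }v.$$

*Proof.* See Appendix A. ∎

Let $t_0>q$, and suppose we have estimates $\hat r_t$ of $r_t^\pi$ for $t<\min(t_0,H)$. Extend them by $\hat r_t=-\sum_{h=1}^qg_h\hat r_{t-h}$ for $t_0\le t<H$. Put $\hat J(\pi,g)=\frac1H\sum_{t<H}\hat r_t$.

**Lemma 4.3.** *Let $g\in\mathcal G$. Suppose that the initial estimates have error at most $\omega/\Gamma$, and that $|e_t(\pi,g)|\le\omega$ for $t_0\le t<H$. Then $|\hat J(\pi,g)-J_\pi|\le2\Phi\omega$.*

*Proof.* Let $u(z)=\sum_{t<H}(r^\pi_t-\hat r_t)z^t$, and consider indices $t<H$. The $t$-th coefficient of $gu$ has modulus at most $\omega$ if $t<t_0$, and equals $e_t$ otherwise. Multiplying by $1/g$ gives $|u_t|\le\|1/g\|_H\,\omega$. ∎

## 5 Policy Difference Expansion and Transfer of Tests

By (4.2), checking a recurrence means pairing its residual measure with long rollouts of the same policy. We replace these by rollouts of earlier policies, preceded by a short weighted prefix.

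Fix an integer $m\ge4$ and $\zeta\in(0,1)$. Define
$$\tau_j=q+1+(j+1)(m+1),\qquad t_0=\tau_{m-1},\qquad\Upsilon=61m^2C^2\Gamma K^m,$$
$$R_1=5C^2K^{m+1}\zeta^{-2/m},\quad R_2=2mC\zeta^{-2/m},\quad R=\lfloor R_1(1+mR_2)\rfloor+1,\quad\varrho=\sqrt{3R_1}.$$

Let $\psi$ be the law of $(s_1,a_1,\dots,s_m,a_m)$ when $s_1\sim\mu$ and the actions are uniform. The importance weight $w_\pi=\prod_{t=1}^mK\pi(a_t|s_t)$ satisfies $\|w_\pi\|^2_{L^2(\psi)}\le K^m$.

**Definition 5.1 (Tests).** Given policies $\pi_1,\dots,\pi_{l-1}$, a policy $\pi$ and $\alpha\in\mathbb R^{l-1}$, put
$$E_{\pi,\alpha}=P_\pi\Big(P_\pi^m-\sum_i\alpha_iP_{\pi_i}^m\Big),\qquad w_{\pi,\alpha}=w_\pi-\sum_i\alpha_iw_{\pi_i},\qquad v_{i,b}=P_{\pi_i}^bc_{\pi_i}.$$
The *tests* of $(\pi,\alpha)$ are the functions
$$E_{\pi,\alpha}^j\,P_\pi P_{\pi_i}^m\,v_{i',b},\qquad i,i'<l,\quad0\le j<m,\quad0\le b<H-\tau_j. \tag{5.1}$$

**Theorem 5.2.** *For every sequence of stationary policies $\pi_1,\dots,\pi_R$, there are $l\le R$ and $\alpha\in\mathbb R^{l-1}$ with the following properties.*

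1. *$\|\alpha\|_1\le\varrho$ and $\|w_{\pi_l,\alpha}\|^2_{L^2(\psi)}\le3K^m$.*
2. *If $g\in\mathcal G$ and $|\langle f,\nu_{\pi_l,g}\rangle|\le5\zeta$ for every test $f$ of $(\pi_l,\alpha)$, then $|e_t(\pi_l,g)|\le\Upsilon\zeta^{1-2/m}$ for $t_0\le t<H$.*

The proof makes two approximations. The operator of the new policy is approximated only to accuracy $\zeta^{1/m}$, which suffices because (2.3) raises the error to the power $m$. The remaining terms are approximated to accuracy $\zeta$. This is inexpensive because each contains the $m$-th power of a fixed operator, whose singular values decay quickly.

*Proof.* **Step 1: approximating the operators.** Define $G:L^2(\psi)\to L^2(\mu\times\mathrm{Unif}(\mathcal A)\times\mu)$ by
$$[Gw](s,a,s')=\mathbb E_\psi\big[p(s_1|s,a)\,w\,p(s'|s_m,a_m)\big].$$
Then $Gw_\pi$ is the integral kernel of $PP_\pi^m$. Integrating the squared kernel of $G$ first over $s'$ and then over $s_1$ gives $\|G\|_{\rm HS}^2\le C^2$.

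Apply Lemma 2.1 with $y_l=K^{-m/2}w_{\pi_l}$ and $\theta^2=\zeta^{2/m}/(3K^{m+1})$. Since $\log_2(1+x)\le1.5x$, the exceptional set $I$ has at most $R_1$ elements. For $l\notin I$, (2.4) provides $\alpha$, supported on earlier elements of $I$, that satisfies assertion 1. It also gives
$$\|E_{\pi_l,\alpha}\|\le\sqrt K\,\|Gw_{\pi_l,\alpha}\|\le\sqrt{3K^{m+1}}\,\theta=\zeta^{1/m}. \tag{5.2}$$

**Step 2: approximating the rollouts.** Fix $i\in I$ and $j<m$. List the functions $v_{l,b}$, for $l\le R$ and $b<H-\tau_j$, in lexicographic order. They lie in the unit ball of $\mathcal V$. Apply Lemma 2.1 to this list, with operator $P_{\pi_i}^m$ and $\theta=\zeta$. By (2.1) and $\log(1+x)\le mx^{1/m}$, at most $R_2$ pairs $(l,b)$ are exceptional.

There are at most $mR_1$ lists, and $R>R_1+mR_1R_2$. So some $l\notin I$ occurs in no exceptional pair. Fix this $l$ and its $\alpha$. For every $i\in I$, $j<m$ and $b<H-\tau_j$, we obtain
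$$P_{\pi_i}^mv_{l,b}=\sum_{i'<l}\ \sum_{b'<H-\tau_j}\beta_{i',b'}P_{\pi_i}^mv_{i',b'}+u,\qquad\|\beta\|_1\le\sqrt{3R_2},\quad\|u\|\le2\zeta. \tag{5.3}$$

**Step 3: the expansion.** Write $\pi=\pi_l$, $E=E_{\pi,\alpha}$ and $\nu=\nu_{\pi,g}$. Apply (2.3) with $A=P_\pi^{m+1}$ and $F=\sum_i\alpha_iP_\pi P_{\pi_i}^m$. For $t_0\le t<H$, (4.2) becomes
$$e_t=\langle A^mv_{l,t-t_0},\nu\rangle=\langle E^mv_{l,t-t_0},\nu\rangle+\sum_{j<m}\sum_i\alpha_i\langle E^jP_\pi P_{\pi_i}^mv_{l,t-\tau_j},\nu\rangle.$$
The first term has modulus at most $\Gamma\sqrt C\zeta$, by (4.1) and (5.2).

Substitute (5.3) in each remaining pairing. The sum over $(i',b')$ consists of tests and contributes at most $5\zeta\sqrt{3R_2}$. The remainder $u$ contributes at most $2\Gamma C\zeta$, since $\|E\|\le1$ and $\|P_\pi\|\le\sqrt C$. Using $\varrho\le4CK^m\zeta^{-1/m}$, we get
$$|e_t|\le\Gamma\sqrt C\zeta+m\varrho\big(13\sqrt{mC}\,\zeta^{1-1/m}+2\Gamma C\zeta\big)\le\Upsilon\zeta^{1-2/m}.\qquad∎$$

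## 6 Policy Learning Algorithm

Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/3]$. Choose
$$\Lambda=\log\frac{K\Phi}{\varepsilon},\qquad m=3+\Big\lceil\big(\Lambda/\log(KC)\big)^{1/3}\Big\rceil,\qquad\zeta=\Big(\frac{\varepsilon}{8\Phi\Upsilon}\Big)^{m/(m-2)}.$$
Let $q$ be the least integer with $q\ge4eC$ and
$$\sqrt{eC}\,(eC/q)^{q/2}(1+\varrho)^m\le\zeta. \tag{6.1}$$
This choice meets the hypotheses of Theorem 4.2. Finally, for a large universal constant $c_1$, put
$$V=\Gamma^2K^{q+1}(5CK^{2m+2})^m,\qquad\kappa=\frac{\zeta}{2V},$$
$$\mathcal L=\log\frac{|\Pi|}{\delta}+c_1(q+R)\log\frac{VRH}{\zeta},\qquad n=\Big\lceil\frac{4V\mathcal L}{\zeta^2}\Big\rceil.$$

### 6.1 Estimation of the Tests

A *$(t,i')$-episode* takes uniform actions at times $0,\dots,t-1$ and follows $\pi_{i'}$ afterwards. A *batch* for $i'$ contains one such episode for each $1\le t\le\min(t_0,H-1)$.

Fix $\pi$, $g\in\mathcal G$, a vector $\alpha$ with $\|\alpha\|_1\le\varrho$, and a test $f$ with indices $(i,i',j,b)$. For $0\le h\le q$, take the $(\tau_j-h,i')$-episode of a batch. Split its uniform part into $q+1-h$ single steps, followed by $j+1$ blocks of $m+1$ steps. Let $W_h$ be the product of the following factors:

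- $K\pi(a|s)$, for each single step and for the first step of each block;
- $w_{\pi,\alpha}$, evaluated on the last $m$ steps of each of the first $j$ blocks;
- $w_{\pi_i}$, evaluated on the last $m$ steps of the final block.

Let $Y_h$ be the cost observed at time $\tau_j-h+b$ of this episode. Put $Z=\sum_hg_hW_hY_h$. The importance sampling identity and $1+\varrho\le5CK^{(m+1)/2}\zeta^{-1/m}$ give
$$\mathbb EZ=\langle f,\nu_{\pi,g}\rangle,\qquad|Z|\le\Gamma K^{q+1}\big(K^{m+1}(1+\varrho)\big)^m\le V/\zeta. \tag{6.2}$$

Given the past, a factor $K\pi(a|s)$ has second moment at most $K$. The last $m$ steps of a block have conditional law at most $C\psi$. Conditioning successively, and then applying Minkowski's inequality over $h$, shows that
$$\|w_{\pi,\alpha}\|^2_{L^2(\psi)}\le3K^m\quad\Longrightarrow\quad\mathbb EZ^2\le\Gamma^2K^{q+1}(3CK^{m+1})^m\le V. \tag{6.3}$$

The learner does not know the vector $\alpha$ of Theorem 5.2. It therefore checks all $\alpha$, with a quadratic penalty that discounts those of large variance.

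### 6.2 Optimistic Recurrence Elimination

1. Run $n$ episodes with uniform actions. For each $\pi\in\Pi$ and $t<\min(t_0,H)$, estimate $r_t^\pi$ by importance sampling. This defines $\hat J(\pi,g)$.
2. For $l=1,\dots,R$, collect $n$ fresh batches for each $i'<l$, and let $\hat{\mathbb E}$ denote the average over these batches. Call $(\pi,g)\in\Pi\times\mathcal G$ *feasible* if
$$\hat{\mathbb E}[\pm Z-\kappa Z^2]\le2\zeta$$
for both signs, all $\|\alpha\|_1\le\varrho$ and all tests of $(\pi,\alpha)$. Let $(\pi_l,g^{(l)})$ minimize $\hat J$ over the feasible set, which is compact. If this set is empty, choose any pair.
3. Run each $\pi_l$ for $n$ episodes, and return the one with the least average cost.

**Lemma 6.1.** *With probability at least $1-\delta$, the estimates in step 1 have error at most $\zeta$, those in step 3 have error at most $\varepsilon/4$, and every variable $Z$ in step 2 satisfies*
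$$\pm\mathbb EZ-3\kappa\,\mathbb EZ^2-\zeta\ \le\ \hat{\mathbb E}[\pm Z-\kappa Z^2]\ \le\ \pm\mathbb EZ+\zeta. \tag{6.4}$$

*Proof.* See Appendix B. ∎

**Theorem 6.2.** *Under Assumption 1, with probability at least $1-\delta$, the algorithm returns $\hat\pi\in\Pi$ with $J_{\hat\pi}\le\min_{\pi\in\Pi}J_\pi+\varepsilon$. It uses at most*
$$\Big(1+\frac HC\Big)^{2C}\,\frac{\log(|\Pi|/\delta)}{\varepsilon^2}\;K^{q}\,e^{O(C+\Xi)}$$
*episodes, where*
$$q=O\Big(\frac{\Lambda}{\log(e+\Lambda/C)}\Big),\qquad\Xi=\Lambda^{2/3}\log^{1/3}(KC).$$
*For fixed $C$ and $K$, this is $(H^C/\varepsilon)^{2+o(1)}\log(|\Pi|/\delta)$ as $H/\varepsilon\to\infty$.*

*Proof.* Work on the event of Lemma 6.1. Put $\omega=\Upsilon\zeta^{1-2/m}=\varepsilon/(8\Phi)$, and note that $\zeta\le\omega/\Gamma$.

**Step 1: the best policy stays feasible.** Let $\pi^*$ be optimal in $\Pi$, and let $g^*=g_{\pi^*}$ be given by Theorem 4.2. Every test has supremum norm at most $(1+\varrho)^m$. By (6.1) and (6.2), all variables $Z$ of $(\pi^*,g^*)$ satisfy $|\mathbb EZ|\le\zeta$. By (6.4), this pair is feasible in every round. Also $|e_t(\pi^*,g^*)|\le\zeta$, so Lemma 4.3 gives $\hat J(\pi^*,g^*)\le J_{\pi^*}+\varepsilon/4$.

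**Step 2: some round is accurate.** Apply Theorem 5.2 to the realized sequence $\pi_1,\dots,\pi_R$, and take its $l$ and $\alpha$. Feasibility, (6.3) and (6.4) show that every test $f$ of $(\pi_l,\alpha)$ satisfies
$$|\langle f,\nu_{\pi_l,g^{(l)}}\rangle|\le2\zeta+3\kappa V+\zeta\le5\zeta.$$
Theorem 5.2 and Lemma 4.3 now give
$$J_{\pi_l}\le\hat J(\pi_l,g^{(l)})+\varepsilon/4\le\hat J(\pi^*,g^*)+\varepsilon/4\le J_{\pi^*}+\varepsilon/2.$$
The final selection loses at most another $\varepsilon/2$.

**Step 3: counting episodes.** We have $\Lambda\ge\max\{C,\log(KC),\log H\}$. Hence $\Xi\le\Lambda$, and $\Lambda/m$, $m^2\log(KC)$ and $\log\Lambda$ are all $O(\Xi)$. It follows that
$$\log(1/\zeta)=\log(\Phi/\varepsilon)+O(C+\Xi)=O(\Lambda),\qquad\log R=O(\Xi),\qquad m\log(1+\varrho)=O(\Lambda).$$

So (6.1) holds once $q\log(q/(eC))$ exceeds a universal multiple of $\Lambda$. Suppose that $q\ge b_0\Lambda/\log(e+\Lambda/C)$ for a large universal $b_0$. Then $q/(eC)\ge4\sqrt{e+\Lambda/C}$, and hence $q\log(q/(eC))\ge b_0\Lambda/2$. This proves the bound on $q$.

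Finally, $V=K^qe^{O(C+\Xi)}$ and $t_0\mathcal L\le e^{O(\Xi)}\log(|\Pi|/\delta)$. The algorithm uses at most $(1+R+R^2t_0)n$ episodes, which gives the stated bound. For fixed $C$ and $K$, both $q$ and $\Xi$ are $o(\Lambda)$. ∎

**Example 1 (continued).** For fixed $K$, $\varepsilon$ and $\delta$, $H^{8+o(1)}\log|\Pi|$ episodes suffice, for every map $f$ and every finite class of stationary policies.

## 7 Lower Bound on the Sample Complexity

Let $n^*$ be the least number of episodes that suffices for accuracy $\varepsilon$ with probability $2/3$, in the worst case over state spaces, classes of $N$ policies and MDPs satisfying Assumption 1. The learner may return a policy outside the class.

We use a slow combination lock with hidden states, as in [4]. In our lock, a wrong action restarts the chain, so no states are spent on failure. A stopped likelihood ratio supplies the factor $\log N$. Replacing each slow transition by $L$ fast ones raises the exponent of $K$.

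**Theorem 7.1.** *Let $D,L\ge1$ be integers and put $k=DL$. Suppose that $H\ge200k4^L$, $\varepsilon\le1/200$, $N\ge(KH)^{24k}$ and*
$$C\ge D+1+D(L-1)(2k/H)^{1/L}.$$
*Then*
$$n^*+1\ge10^{-6}\Big(\frac K{29}\Big)^{k}\Big(\frac H{2k}\Big)^{2D}\frac{\log N}{H\varepsilon^2}.$$
*The hard instances have finite state spaces and kernels of rank at most $k+1$.*

*Proof.* See Appendix C. ∎

**Corollary 7.2.** *Let $\varepsilon\le1/200$, and let $N$ be sufficiently large in terms of $C$, $K$ and $H$.*

1. *For fixed $C$ and $K$, there is $c_2>0$ such that, as $H\to\infty$,*
$$c_2\,H^{2C-3}\varepsilon^{-2}\le\frac{n^*}{\log N}\le(H^C/\varepsilon)^{2+o(1)}.$$
2. *Suppose that $C\ge3$, that $H/C$ exceeds a universal constant, and that $K/\varepsilon\le(H/C)^C$. Then, with universal constants,*
$$\log\frac{n^*}{\log N}=\Theta\left(C\log\frac HC\cdot\Big(1+\frac{\log K}{\log\log(H/C)}\Big)\right).$$

*Proof.* The upper bounds follow from Theorem 6.2; in the second case $\Lambda=\Theta(C\log(H/C))$.

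Take $L=1$ and $D=C-1$ in Theorem 7.1. This proves the first lower bound. In the second case, it shows that $x=\log((n^*+1)/\log N)$ satisfies
$$x\ge(2C-3)\log(H/C)-O(C)\ge\tfrac12C\log(H/C).$$

Next take $D=\lfloor(C-1)/2\rfloor\ge C/4$, and let $L$ be the largest integer with $200L(4L)^L\le H/D$. Then $L\ge2$ has order $\log(H/C)/\log\log(H/C)$. We have $(2k/H)^{1/L}\le1/L$, so the hypotheses hold. Also $(H/2k)^2\ge29^L$, which gives $x\ge DL\log K-\log H-O(1)$. The previous display shows that $\log H+O(1)=O(x)$. Hence $DL\log K=O(x)$. ∎

## 8 Conclusion

A bound on the transition density makes agnostic learning of stationary policies possible with a number of episodes polynomial in the horizon. No finite rank, mixing, realizability or resets are needed. The horizon exponent lies between $2C-3$ and $2C$.

We have not determined its exact value in this interval. The result is also purely statistical: the algorithm searches over $\Pi\times\mathcal G$ and over the coefficients $\alpha$, and we do not know an efficient implementation.

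## Appendix A. Proof of Theorem 4.2

Let $\mathcal D=\sum_h\mathcal D_hz^h$ be the regularized determinant of $P_\pi$. Its coefficients are real, because the eigenvalues of a real operator come in conjugate pairs. Let $g$ be its truncation at degree $q$. Then $g_0=1$.

Cauchy's estimate on $|z|=2$ and (2.2) give $\sum_h|\mathcal D_h|\le2e^{2C}=\Gamma$. On $|z|=\sqrt{h/C}$, they give $|\mathcal D_h|\le(eC/h)^{h/2}$. Since $eC/q\le1/4$, it follows that $\|\mathcal D-g\|_H\le\xi$.

For $|z|<1$,
$$\frac1{\mathcal D(z)}=\exp\Big(\sum_{t\ge2}\frac{z^t}{t}\sum_i\lambda_i^t\Big).$$
By Lemma 3.1, $|\sum_i\lambda_i^t|\le\sum_i|\lambda_i|^2\le C$ for $t\ge2$. So the coefficients of $1/\mathcal D$ are bounded in modulus by those of $(1-z)^{-C}$, and
$$\|1/\mathcal D\|_H\le\binom{H+C-1}{C}\le\Phi.$$
The series $1/g=\mathcal D^{-1}\sum_{j\ge0}((\mathcal D-g)/\mathcal D)^j$ and $\xi\Phi\le1/2$ give $\|1/g\|_H\le2\Phi$. Thus $g\in\mathcal G$.

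The coefficient of $z^q$ in $\mathcal D(z)(\mathrm{id}-zP_\pi)^{-1}$ is $B=\sum_{h\le q}g_hP_\pi^{q-h}$. Cauchy's estimate on $|z|=\sqrt{q/C}$ gives $\|B\|\le\sqrt e\,\xi$. By Lemma 3.1,
$$|\langle v,\nu_{\pi,g}\rangle|=|\langle P_\pi Bv,\rho\rangle|\le\sqrt C\|Bv\|\le\sqrt{eC}\,\xi\|v\|_\infty.\qquad∎$$

## Appendix B. Proof of Lemma 6.1

Each summand in step 1 lies in $[0,K^{t_0}]$ and has second moment at most $K^{t_0}\le V$. Bernstein's inequality bounds the probability of an error above $\zeta$ by $2e^{-\mathcal L}$. Hoeffding's inequality gives the same bound for an error above $\varepsilon/4$ in step 3.

For step 2, condition on the earlier rounds, which fixes $\pi_1,\dots,\pi_{l-1}$. For $|u|\le1/2$,
$$e^{u-u^2}\le1+u,\qquad e^{-u+u^2}\le1-u+3u^2.$$
By (6.2), these apply to $u=\pm\kappa Z$. For a fixed $Z$ and sign, the exponential Markov inequality gives (6.4) with $\zeta$ replaced by $\mathcal L/(\kappa n)\le\zeta/2$. The failure probability is at most $2e^{-\mathcal L}$.

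Changing $(g,\alpha)$ to $(g',\alpha')$ changes $Z$ pointwise by at most
$$(V/\zeta)\big(\|g-g'\|_1+m\|\alpha-\alpha'\|_1\big).$$
Take $\ell_1$ nets of mesh $\zeta^2/(24mV)$ for both parameter sets. Their product has log-cardinality $O((q+R)\log(VR/\zeta))$. Passing to the nearest net point changes $Z$ by at most $\zeta/12$. It therefore changes $\pm Z-\kappa Z^2$ by at most $\zeta/6$, and $\pm Z-3\kappa Z^2$ by at most $\zeta/3$. So the inequalities on the nets imply (6.4) everywhere.

There are at most $2|\Pi|R^3mH$ choices of sign, policy, round and test indices. A union bound completes the proof when $c_1$ is large enough. ∎

## Appendix C. Proof of Theorem 7.1

The symbols introduced here are local to this appendix. Put
$$\eta=4\varepsilon,\qquad p=(2k/H)^{1/L},\qquad\sigma=p^{2k}(29/K)^k.$$
The hypotheses give $\eta\le1/50$, $\sigma\le10^{-4}$, $K^{1/2}N^{-1/8}\le\sigma$ and $\log N\ge112$.

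**The instances.** A state is a pair $(v,u)$, where $v\in\mathcal A^N$ and $u$ is one of $(k+1)M$ tags. A map $\phi$ assigns exactly $M$ tags to each level $z\in\{0,\dots,k\}$. On each move to level $z$, the vector $v$ is drawn uniformly, and independently $u$ is drawn uniformly from $\phi^{-1}(z)$. The policies are $\pi_\theta(v,u)=v_\theta$ for $\theta=1,\dots,N$.

In instance $(\theta,\phi)$, episodes start at level $0$, and an action is *correct* if it equals $v_\theta$. The level evolves as follows.

- A wrong action leads to level $0$.
- A correct action at $z<k$ leads to $z+1$ with probability $p$, and to $L\lfloor z/L\rfloor$ otherwise.
- A correct action at level $k$ keeps the level at $k$.

Costs are Bernoulli with mean $\frac12-\eta\mathbf 1\{z=k\}$.

Weight the emission law of each level by the largest probability of moving to that level. The sum of these measures dominates every $P(\cdot|s,a)$ and has mass at most $D+1+D(L-1)p\le C$. So Assumption 1 holds.

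Under $\pi_\theta$, an attempt to reach the next multiple of $L$ takes at most $L$ steps and succeeds with probability $2k/H$. The expected time to reach level $k$ is thus at most $H/2$, and $J_{\pi_\theta}\le\frac12-\frac\eta2$. Every policy has value at most $\frac12$. A successful learner therefore satisfies $\mathbb E[\frac12-J_{\hat\pi}]\ge\frac23\cdot\frac\eta4=\frac\eta6$.

**Removing the tags.** Let the learner use $n^*$ episodes and then run $\hat\pi$ once. Number all the steps $1,\dots,T$, where $T=(n^*+1)H$. Draw $\phi$ uniformly at random.

Given the past and the current level, the current tag repeats an earlier one with probability at most $T/M$. Otherwise, by symmetry, it is uniform among the unused tags. So, up to total variation $T^2/M$, the tags are sampled without replacement, independently of the levels.

Let $\mathbb P_\theta$ be the law of this idealized experiment, and let a bar denote the average over $\theta$. Choose $M\ge42T^2/\eta$. The expected value of $\frac12$ minus the average cost in the last episode is then at least $\eta/7$. Hence some time $t^*$ in that episode satisfies
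$$\bar{\mathbb P}(z_{t^*}=k)\ge1/7. \tag{C.1}$$

**Likelihood ratios.** Let $\mathcal F_t$ be generated by the tags, the learner's random seed, and the vectors, actions and costs up to step $t$. Let $\mathbb P_0$ be the law in which all costs are fair coins. Put $\gamma_t^\theta=\mathbb P_\theta(z_t=k\mid\mathcal F_{t-1})$.

The likelihood ratio $X_t^\theta$ of $\mathbb P_\theta$ to $\mathbb P_0$ on $\mathcal F_t$ is a product of factors $1\pm2\eta\gamma_i^\theta\in[0.96,1.04]$. Let $\tau^\theta$ be the first time that it exceeds $N^{1/4}$. Let $U_t^\theta$ be the number of consecutive correct actions just before step $t$, within the same episode. We drop $\theta$ when it is clear.

If $U_t=\ell$, then the level at step $t-\ell$ was $0$. Reaching level $k$ since then requires at least $k$ successes in $\ell$ trials of probability $p$. Conditioning on the $\ell$ observed costs raises a probability by a factor of at most $(1.04/0.96)^\ell$. Therefore
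$$\gamma_t\le(13/12)^\ell\binom\ell kp^k\quad\text{on }\{U_t=\ell\}. \tag{C.2}$$

**Lemma C.1.** *If $\ell\le\ell_0:=\lfloor\log N/(4\log K)\rfloor$, then $\bar{\mathbb P}(U_t\ge\ell,\ \tau\ge t)\le2(1.04/K)^\ell$.*

*Proof.* We may assume that at least $\ell$ steps precede $t$ in its episode. Put $B_\theta=X^\theta_{t-\ell-1}\mathbf 1\{X^\theta_{t-\ell-1}\le N^{1/4}\}$. For a word $y\in\mathcal A^\ell$, let
$$S_y=\frac1N\sum_\theta B_\theta\,\mathbf 1\{(v_{t-\ell,\theta},\dots,v_{t-1,\theta})=y\}.$$
Changing measure on $\mathcal F_{t-1}$ bounds the probability in the lemma by $1.04^\ell\,\mathbb E_0\max_yS_y$.

Given $\mathcal F_{t-\ell-1}$, the $N$ words in the sum are independent and uniform. So each $S_y$ has conditional mean $K^{-\ell}\bar B$. The conditional variances, summed over $y$, are at most $N^{-2}\sum_\theta B_\theta^2\le N^{-1/2}$. Since $\mathbb E_0\bar B\le1$, we get
$$\mathbb E_0\max_yS_y\le K^{-\ell}+N^{-1/4}\le2K^{-\ell}.\qquad∎$$

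**Completing the proof.** Put $x=\sqrt{1.25/K}$. We have $1.04\,(13/12)^2\le1.25$ and $(1-x)^{-2}\le23$. Use (C.2) for $U_t<\ell_0$, and $\gamma_t\le1$ otherwise. Lemma C.1 then gives
$$\bar{\mathbb E}\big[\gamma_t^2\mathbf 1\{\tau\ge t\}\big]\le2p^{2k}\Big(\sum_\ell\binom\ell kx^\ell\Big)^2+2K^{-\ell_0/2}\le\frac{2p^{2k}x^{2k}}{(1-x)^{2k+2}}+2\sigma\le48\sigma. \tag{C.3}$$

By (C.1) and the Cauchy–Schwarz inequality, $1/7\le\bar{\mathbb P}(\tau\le T)+\sqrt{48\sigma}$. Hence $\bar{\mathbb P}(\tau\le T)\ge1/14$.

The Kullback–Leibler divergence of a Bernoulli law of mean $\frac12-\eta\gamma$ from a fair coin is at most $4\eta^2\gamma^2$. The chain rule and (C.3) give
$$\bar{\mathbb E}\log X_{\tau\wedge T}\le192\eta^2\sigma T.$$
The negative part of $\log X_{\tau\wedge T}$ has $\mathbb P_\theta$-expectation at most $\max_{y>0}y\log(1/y)<1$. Consequently,
$$\bar{\mathbb E}\log X_{\tau\wedge T}\ge\frac{\log N}{56}-1\ge\frac{\log N}{112}.$$
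The last two displays give $T\ge10^{-6}\log N/(\varepsilon^2\sigma)$, which is the claim. ∎
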